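\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}

\title{How Far Batch Processor Sharing Is\\ from the Fairest Blind Policy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a single server with Poisson batch arrivals, load $\rho<1$ and i.i.d.\ job sizes $X$ whose support is an interval starting at zero. A job arrives together with $b<\infty$ others on average. For hyper-exponential sizes and $b>0$, Osipova showed that the expected response time under Batch Processor Sharing (BPS) is strictly concave in the job size, so the smallest jobs have the worst expected slowdown. We determine how far this worst slowdown can be reduced. Its minimum over stationary policies that do not know the job sizes is exactly
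\[
\sup_{x>0}\ \frac{1}{1-\rho_x}\left(1+b\,\frac{(\E\min(X,x))^2}{\E[\min(X,x)^2]}\right),
\]
where $\rho_x$ is the load of the sizes truncated at $x$. Over hyper-exponential distributions, the supremum of the ratio of BPS to this optimum is $\frac{4}{\pi^2}\log\min\{1+b,\frac1{1-\rho}\}$, up to an additive error of at most $5$. In a Pareto example, $L$ processor-sharing levels with fixed thresholds divide the leading term of this ratio by at most $L$.

\medskip\noindent
\textbf{Key-words:} Batch Processor Sharing, Multi-Level Processor Sharing, slowdown, lower bound, hyper-exponential distribution.
\end{abstract}

\section{Introduction}

In the M/G/1 Processor Sharing (PS) queue, a job of size $x$ has expected response time $T(x)=x/(1-\rho)$. All sizes therefore have the same expected slowdown $T(x)/x$. Wierman and Harchol-Balter \cite{WH} use this value as the benchmark for the fairness of other policies.

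Batch arrivals destroy this property. Kleinrock, Muntz and Rodemich \cite{KMR} derived an integral equation for the expected conditional response time $\alpha(x)$ of the batch PS (BPS) queue. Bansal \cite{Ban} reduced it to a linear system for hyper-exponential sizes. Avrachenkov, Ayesta and Brown \cite{AAB} proved that it has a unique solution and bounded that solution. Osipova \cite{Osi} solved the hyper-exponential case explicitly, deduced that $\alpha$ is strictly concave (see also Kim and Kim \cite{KK}), and applied the solution to Two Level PS (TLPS).

Concavity means that BPS treats short jobs worst, and age-based policies such as TLPS are designed to help short jobs. We ask how far the worst slowdown $\sup_xT(x)/x$ can be reduced by a \emph{blind} policy, that is, one that does not know the job sizes. In the model of Section~\ref{sec:def} we prove three results.

First, we find the exact optimum (Theorem~\ref{th:opt}). It is attained by a multi-level policy with a random, possibly infinite, set of thresholds. The law of this set comes from a compactness argument and is not given in closed form.

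Second, we find how far BPS can be from the optimum for hyper-exponential sizes (Theorem~\ref{th:gap}). The worst ratio is logarithmic, with leading constant $4/\pi^2$. We determine it up to an additive constant for every load and every $b>0$.

Third, we give an example with Pareto sizes in which the Foreground-Background policy (FB) is exactly optimal, while TLPS loses a logarithmic factor for every threshold (Theorem~\ref{th:ml}). A bounded loss in this example needs at least of the order of $\log\frac1{1-\rho}$ PS levels.

To our knowledge the optimum was known only for single arrivals, where it is $1/(1-\rho)$. Moulin \cite{Mou} minimizes a worst slowdown when the sizes are known and the other jobs are adversarial. Aalto and Scully \cite{AS} minimize the slowdown averaged over sizes in the M/G/1 queue.

Several of our tools are classical. The lower bound adapts the truncated work argument of Kleinrock, Muntz and Hsu \cite{KMH} (see also \cite{AAN}); the new point is that it can be attained. Meeting a performance target by mixing priority rules is the method of Coffman and Mitrani \cite{CM} and of Bertsimas and Ni\~no-Mora \cite{BN} for finitely many classes. Our use of a concave majorant is the ironing device of Myerson \cite{Mye}. Kalyanasundaram and Pruhs \cite{KP} used random thresholds for the mean response time. The Pareto index $3/2$, which is extremal here, also appears in Brown's comparison of FB and PS for single arrivals \cite{Bro}.

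Section~\ref{sec:blind} treats general blind policies, Section~\ref{sec:bps} the BPS queue, and Section~\ref{sec:ml} policies with several PS levels. One technical lemma is proved in the Appendix.

\section{The Analysis of Blind Policies with Batch Arrivals}\label{sec:blind}

\subsection{Main definitions}\label{sec:def}

A server of unit speed receives batches at the points of a Poisson process of rate $\lambda$. The batch sizes are i.i.d.\ copies of a variable $\nu$ with mean $\overline n$. We put $\Lambda=\lambda\overline n$ and $b=\E[\nu(\nu-1)]/\overline n<\infty$.

Job sizes are i.i.d.\ copies of $X>0$, independent of the arrivals, with tail $\overline B$. Their support is an interval with endpoints $0$ and $x_{\max}\le\infty$. The load is $\rho=\Lambda\E X<1$. Write $X_x=\min(X,x)$ and
\[
R=\frac1{1-\rho},\qquad k(x)=\Lambda\overline B(x),
\]
\[
\rho_x=\int_0^xk(y)\,dy=\Lambda\E X_x,\qquad M(x)=\int_0^xyk(y)\,dy=\frac{\Lambda}{2}\E X_x^2 .
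\]
By the Pollaczek--Khinchine formula, applied to whole batches, the queue with sizes $X_x$ has mean workload
\[
W(x)=\frac{M(x)+b\rho_x^2/(2\Lambda)}{1-\rho_x},\qquad 0\le x\le\infty .
\]
The function $W$ is continuous and nondecreasing, and $W(\infty)$ may be infinite.

A policy is \emph{blind} if its decisions depend only on past arrivals, past service, past departures and independent randomness. It may use the parameters of the model, preempt, share the server and idle. We consider policies that are stationary jointly with the input.

Let $t(x)$ be the time that a tagged job needs to receive $x$ units of service, and let $T(x)=\E[t(x)\mid X>x]$. For a blind policy this is the expected response time of a job of size $x$. The \emph{worst slowdown} of the policy is
\[
S=\sup_{0<x<x_{\max}}\frac{T(x)}{x}.
\]
Finally, define
\begin{equation}\label{eq:sigma}
\sigma(x)=\frac{W(x)}{M(x)}=\frac1{1-\rho_x}\left(1+b\frac{(\E X_x)^2}{\E X_x^2}\right),\qquad \sigma^*=\sup_{x>0}\sigma(x).
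\end{equation}
The limits $x\to0$ and $x\to\infty$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:triv}
\max(1+b,R)\le\sigma^*\le(1+b)R .
\end{equation}

\subsection{The least worst slowdown}

The \emph{$\theta$-work} is the total service that the jobs present still need if their sizes are truncated at $\theta$.

\begin{Lemma}\label{lem:work}
For every blind policy and $0<\theta<x_{\max}$,
\[
\int_0^\theta k(x)T(x)\,dx\ge W(\theta).
\]
Equality holds if the $\theta$-work is served at full speed whenever it is positive.
\end{Lemma}

\begin{proof}
The contribution of one job to the $\theta$-work, integrated over time, is $\int_0^{X_\theta}t(x)\,dx$. Its mean is $\int_0^\theta\overline B(x)T(x)\,dx$. By Campbell's formula the mean $\theta$-work is $\int_0^\theta kT$.

Let $A(s)$ be the $\theta$-work that arrives in $(-s,0]$. The $\theta$-work at time $0$ is at least $\sup_{s\ge0}(A(s)-s)$. This is the stationary workload of the queue with sizes $X_\theta$, and the two coincide under the stated condition.
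\end{proof}

We next describe the policies that we shall mix. Let $\mathcal P$ be the family of closed sets $\Pi\subset[0,\infty]$ that contain $0$ and $\infty$. For $x>0$ put
\[
x^-=\sup(\Pi\cap[0,x)),\qquad x^+=\min(\Pi\cap[x,\infty]).
\]
For finite $\Pi$, the policy $\Pi$ is Kleinrock's multi-level policy \cite{Kle} with thresholds $\Pi$ and service in order of arrival inside each level. For $\Pi=[0,\infty]$ it is FB.

In general it is defined as follows. Number the jobs that have arrived in the current busy period $1,\dots,n$ in order of arrival, using a uniformly random order inside each batch. The origin and the vectors
\begin{equation}\label{eq:path}
(x^+,\dots,x^+,\,x,\,x^-,\dots,x^-),\qquad 0<x\le\infty,
\end{equation}
with $x$ in any of the $n$ positions, form a continuous increasing path in $[0,\infty]^n$. The path follows the diagonal on $\Pi$ and crosses each gap of $\Pi$ one coordinate at a time. At each arrival a point $p$ starts again from the origin and moves along the path. Job $i$, of size $X^{(i)}$ and with attained service $y_i$ at that arrival, is kept at attained service $\min(X^{(i)},\max(y_i,p_i))$. The point moves so that the total service rate is one. This policy is blind and work conserving.

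For single arrivals, the next formula is that of monotone rank policies \cite{SHS}.

\begin{Lemma}\label{lem:Pi}
Under the policy $\Pi$,
\begin{equation}\label{eq:TPi}
T_\Pi(x)=\frac{W(x^+)+x+b(\rho_{x^-}+\rho_{x^+})/(2\Lambda)}{1-\rho_{x^-}},
\end{equation}
and equality holds in Lemma~\ref{lem:work} when $\theta\in\Pi$.
\end{Lemma}

\begin{proof}
The work lying below any point of the path has absolute priority. For $\theta\in\Pi$ the point $(\theta,\dots,\theta)$ is on the path, which proves the second statement.

Let the tagged job have number $j$. The first point of the path with $p_j=x$ is (\ref{eq:path}) with $x$ in position $j$. So $t(x)$ is the time needed to clear the work below this point. When the job arrives, this work has three parts:
\begin{itemize}
\item the $x^+$-work of earlier batches, which has mean $W(x^+)$ because batches arrive as a Poisson process;
\item the $x$ units of the job itself;
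\item the work of the rest of its batch, where on average $b/2$ jobs are truncated at $x^+$ and $b/2$ at $x^-$.
\end{itemize}
Later batches are truncated at $x^-$ and bring load $\rho_{x^-}$. Formula (\ref{eq:TPi}) is the mean length of the resulting busy period.
\end{proof}

\begin{Theorem}\label{th:opt}
Every blind policy has $S\ge\sigma^*$. Conversely, there is a probability measure $P$ on $\mathcal P$ such that drawing $\Pi$ from $P$ independently for each busy period gives $T(x)\le\sigma^*x$ for all $0<x<x_{\max}$.
\end{Theorem}

\begin{proof}
Since $T(x)\le Sx$, Lemma~\ref{lem:work} gives $SM(\theta)\ge W(\theta)$ for all $\theta<x_{\max}$. As $\sigma$ is continuous, and constant beyond $x_{\max}$, we get $S\ge\sigma^*$.

The busy periods do not depend on $\Pi$, so the mixed policy has $T(x)=\int T_\Pi(x)\,dP$. We find $P$ in three steps.

\emph{Step 1: a weighted sum of sizes.} Fix $0=x_0<x_1<\dots<x_n<x_{\max}$ and weights $w_1,\dots,w_n\ge0$. Put $\kappa_i=\rho_{x_i}-\rho_{x_{i-1}}>0$. Take the least concave majorant of the points
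\[
(\rho_{x_i},\,w_1+\dots+w_i),\qquad i=0,\dots,n .
\]
Let $0=i_0<\dots<i_J=n$ be the indices of the points that it touches. Let $s_1\ge\dots\ge s_J\ge0$ be its slopes between them, and put $s_{J+1}=0$. Choose $\theta_l=x_{i_l}$ and $\Pi=\{\theta_0,\dots,\theta_J,\infty\}$, and set
\[
\Delta(x)=\sigma^*x-T_\Pi(x).
\]
By (\ref{eq:TPi}), $T_\Pi$ has slope at most $R\le\sigma^*$ on each level $(\theta_{l-1},\theta_l]$. So $\Delta$ is nondecreasing on each level.

Over the indices $i_{l-1}<i\le i_l$, the partial sums of $w_i-s_l\kappa_i$ are nonpositive and the full sum is zero. Summation by parts over these indices gives
\[
\sum_iw_i\Delta(x_i)\ge s_l\sum_i\kappa_i\Delta(x_i)\ge s_l\int_{\theta_{l-1}}^{\theta_l}k\Delta .
\]
We add these inequalities and use the equality in Lemma~\ref{lem:Pi}:
\[
\sum_{i=1}^nw_i\Delta(x_i)\ge\sum_{l=1}^J(s_l-s_{l+1})\int_0^{\theta_l}k\Delta
=\sum_{l=1}^J(s_l-s_{l+1})\bigl(\sigma^*M(\theta_l)-W(\theta_l)\bigr)\ge0 .
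\]

\emph{Step 2: finitely many sizes.} Consider the matrix game in which one player chooses an index $i$ and the other a set $\Pi$ with $\{0,x_n,\infty\}\subset\Pi\subset\{x_0,\dots,x_n,\infty\}$. The second player receives the finite amount $\sigma^*x_i-T_\Pi(x_i)$. By Step 1 and the minimax theorem, some mixture $P$ of these sets satisfies $\int T_\Pi(x_i)\,dP\le\sigma^*x_i$ for every $i$.

\emph{Step 3: all sizes.} Identify $[0,\infty]$ with $[0,1]$ and give $\mathcal P$ the Hausdorff metric. Then $\mathcal P$ is compact, and so is the set of probability measures on it in the weak topology.

Fix $x$. Both $x^-$ and $x^+$ are lower semicontinuous functions of $\Pi$. Indeed, if $\Pi_m\to\Pi$, each point of $\Pi\cap[0,x)$ is a limit of points of $\Pi_m\cap[0,x)$, and each limit of points of $\Pi_m\cap[x,\infty]$ lies in $\Pi\cap[x,\infty]$. Expression (\ref{eq:TPi}) is continuous and nondecreasing in $(x^-,x^+)$, so $T_\Pi(x)$ is lower semicontinuous in $\Pi$.

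Hence the sets $\{P:\int T_\Pi(x)\,dP\le\sigma^*x\}$ are closed. By Step 2 any finitely many of them have a common point. By compactness all of them do.
\end{proof}

If $b>0$ and $\E X^2<\infty$, then (\ref{eq:sigma}) gives $\sigma^*>R$. In that case no blind policy recovers the slowdown of ordinary PS. With a heavy enough tail it can be recovered.

\begin{Corollary}\label{cor:pareto}
If $\overline B(x)=(1+x)^{-3/2}$, then $\sigma^*=\max(1+b,R)$. If moreover $b=\rho/(1-\rho)$, then FB is optimal and $T^{FB}(x)=Rx$ for all $x$.
\end{Corollary}

\begin{proof}
With $u=\sqrt{1+x}$ we have $\E X_x=2(u-1)/u$ and $\E X_x^2=4(u-1)^2/u$. Therefore
\[
\sigma(x)=\frac{u+b}{(1-\rho)u+\rho},
\]
which moves monotonically from $1+b$ to $R$. For $b=\rho R$ it is constant, so $W=RM$. Lemma~\ref{lem:Pi} then gives $\int_0^\theta kT^{FB}=RM(\theta)$ for all $\theta$, and we differentiate in $\theta$.
\end{proof}

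\section{The Analysis of the Slowdown in the BPS Queue}\label{sec:bps}

\subsection{Main definitions}

From now on $b>0$. For BPS we write $\alpha$ for $T$. By \cite{KMR,Kle,AAB}, $\alpha(0)=0$ and $\alpha'$ is the bounded solution of Kleinrock's equation
\begin{equation}\label{eq:K}
\alpha'(x)=\int_0^\infty\alpha'(|x-y|)k(y)\,dy+\frac b\Lambda k(x)+1 .
\end{equation}
There is only one bounded solution, because $\int k=\rho<1$. Let a hat denote the Laplace transform, and put
\[
r=\sum_{j\ge1}k^{*j},\qquad \Psi(s)=1-\hat k(s).
\]
The function $r$ is bounded, $\int r=R-1$, and $\hat r=1/\Psi-1$.

\subsection{The distance of BPS from the optimum}

Apart from its constant term and a scale factor, (\ref{eq:K}) is Hawkes's equation for the covariance density of a self-exciting point process \cite{Haw}. We use the standard form of its solution.

\begin{Lemma}\label{lem:g}
We have $\alpha'=R+\frac b\Lambda g$, where $g(x)=r(x)+\int_0^\infty r(y)r(x+y)\,dy$.
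\end{Lemma}

\begin{proof}
Let $U=\delta_0+r(x)\,dx$ and let $\widetilde U$ be its reflection in the origin. Then $U*\widetilde U=\delta_0+g(|x|)\,dx$. From $k*U=U-\delta_0$ we get $k*U*\widetilde U=U*\widetilde U-\widetilde U$. On $x>0$ this reads $k(x)+\int_0^\infty g(|x-y|)k(y)\,dy=g(x)$. Since $R=\rho R+1$, the bounded function $R+\frac b\Lambda g$ solves (\ref{eq:K}).
\end{proof}

Now let the sizes be hyper-exponential, $\overline B(x)=\sum_{i=1}^Np_ie^{-\mu_ix}$, with $N$ finite, $p_i>0$ and distinct $\mu_i$. By \cite[Lemma 1]{Osi}, $\Psi$ has $N$ distinct negative zeros $-b_1,\dots,-b_N$. As $\Psi'(s)=\Lambda\sum_ip_i/(s+\mu_i)^2>0$, the residues $d_j=1/\Psi'(-b_j)$ are positive, and
\begin{equation}\label{eq:r}
r(x)=\sum_jd_je^{-b_jx},\qquad \sum_jd_j=r(0)=\Lambda .
\end{equation}
Thus $\alpha$ is strictly concave, as shown in \cite{Osi}, and
\begin{equation}\label{eq:SBPS}
S^{BPS}=\alpha'(0)=R+b+\frac b\Lambda\int_0^\infty r^2 .
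\end{equation}

Our examples come from the family
\begin{equation}\label{eq:family}
k(x)=\rho\left((1-\eta)e^{-x}+\frac\eta2(1+x)^{-3/2}\right),\qquad 0<\eta\le1 .
\end{equation}
It defines a queue of load $\rho$ with $\Lambda=k(0)<1$ and $\overline B=k/\Lambda$.

\begin{Lemma}\label{lem:ex}
The queue (\ref{eq:family}) has the following properties.
\begin{enumerate}
\item[(i)] For every $\gamma\ge(\eta R)^{-2}$,
\[
\int_0^\infty r(x)^2e^{-2\gamma x}\,dx\ge\frac{\log(\eta^2/\gamma)-14}{\pi^2\eta^2}.
\]
\item[(ii)] If $\eta\le1/10$, then $\sigma^*\le\max\{R,\ b/(2\Lambda\eta^2)\}$.
\item[(iii)] There are hyper-exponential queues with the same $\rho$ and $b$ such that $\Lambda_m\to\Lambda$, $r_m\to r$ pointwise and $\limsup_m\sigma_m^*\le\sigma^*$. In particular, $r$ is nonincreasing.
\end{enumerate}
\end{Lemma}

\begin{proof}
See the Appendix.
\end{proof}

\begin{Theorem}\label{th:gap}
Let $0<\rho<1$, $b>0$ and $H=\min\{1+b,\,1/(1-\rho)\}$. Let $G(\rho,b)$ be the supremum of $S^{BPS}/\sigma^*$ over all hyper-exponential queues with these values of $\rho$ and $b$. Then
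\[
\frac4{\pi^2}\log H-5\ \le\ G(\rho,b)\ \le\ \frac4{\pi^2}\log H+4 .
\]
\end{Theorem}

\begin{proof}
Write $I=\int_0^\infty r^2$.

\emph{Upper bound.} Slowdowns do not depend on the unit of time, so we take $\Lambda=1$. Put $\beta=b/(2\sigma^*)$. By (\ref{eq:triv}),
\[
2\beta\le1,\qquad 2\beta R\le H,\qquad R+b\le2\sigma^* .
\]
In view of (\ref{eq:SBPS}), it suffices to prove that
\begin{equation}\label{eq:goal}
2\beta I\le\frac4{\pi^2}\log H+2 .
\end{equation}

We first turn the inequality $\sigma(x)\le\sigma^*$ into a bound on $\hat r$. That inequality implies $(1-\rho_x)M(x)\ge\beta\rho_x^2$. Let
\[
\Phi(x)=\int_0^x(1-\rho_y)\,dy=x(1-\rho_x)+M(x).
\]
The inequality of arithmetic and geometric means gives $\rho_x\le\Phi(x)/(2\sqrt{\beta x})$. Also $1-\rho_x\le\Phi(x)/x$. Adding the two, we obtain
\[
\frac{x}{\Phi(x)}\le\frac{\sqrt x}{2\sqrt\beta}+1 .
\]
We have $\Psi(s)=\int_0^\infty s^2e^{-sx}\Phi(x)\,dx$ for $s>0$. The Cauchy--Schwarz inequality with weight $s^2e^{-sx}$ yields
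\[
\frac{\pi s}4=\left(\int_0^\infty s^2e^{-sx}\sqrt x\,dx\right)^2
\le\Psi(s)\int_0^\infty\frac{s^2e^{-sx}x}{\Phi(x)}\,dx
\le\Psi(s)\left(\frac{\sqrt{\pi s}}{4\sqrt\beta}+s\right).
\]
Hence $1/\Psi(s)\le(\pi\beta s)^{-1/2}+4/\pi$. Together with (\ref{eq:r}) and $4/\pi-1<1/3$, this gives
\begin{equation}\label{eq:three}
\hat r(s)\le\min\left\{R,\ \ \frac1{\sqrt{\pi\beta s}}+\frac13,\ \ \frac1s\right\}.
\end{equation}

By (\ref{eq:r}), $I=\sum_jd_j\hat r(b_j)$ and $\sum_jd_j=1$. If $\pi\beta R<1$, then $I\le R$ gives $2\beta I<2/\pi$, and (\ref{eq:goal}) holds.

Suppose that $\pi\beta R\ge1$. The middle bound in (\ref{eq:three}) and the identity $\int_0^\infty s^{-1/2}(s+b_j)^{-1}ds=\pi/\sqrt{b_j}$ give
\[
I\le\frac13+\frac1{\sqrt{\pi\beta}}\sum_j\frac{d_j}{\sqrt{b_j}}
=\frac13+\frac1{\pi\sqrt{\pi\beta}}\int_0^\infty\frac{\hat r(s)}{\sqrt s}\,ds .
\]
We split the last integral at $1/(\pi\beta R^2)$ and at $\pi\beta$, and use the three bounds of (\ref{eq:three}) in turn:
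\[
\int_0^\infty\frac{\hat r(s)}{\sqrt s}\,ds\le\frac{4+2\log(\pi\beta R)}{\sqrt{\pi\beta}}+\frac23\sqrt{\pi\beta}.
\]
Using $2\beta\le1$ and $2\beta R\le H$, we conclude that
\[
2\beta I\le\frac13+\frac2{3\pi}+\frac4{\pi^2}\left(2+\log\frac{\pi H}2\right)\le\frac4{\pi^2}\log H+2 .
\]

\emph{Lower bound.} For $b<1$ the claimed bound is negative, so let $b\ge1$. Take the queue (\ref{eq:family}) with
\[
\eta^2=\frac{\min(b,R)}{100R}.
\]
Then $\eta\le1/10$, $\eta^2R\ge H/200$ and $b/(2\Lambda\eta^2)\ge R$. By Lemma~\ref{lem:ex}(ii), $\sigma^*\le b/(2\Lambda\eta^2)$. Apply (\ref{eq:SBPS}) to the queues of Lemma~\ref{lem:ex}(iii). Fatou's lemma, followed by Lemma~\ref{lem:ex}(i) with $\gamma=(\eta R)^{-2}$, gives
\[
G(\rho,b)\ge\frac{bI}{\Lambda\sigma^*}\ge2\eta^2I\ge\frac4{\pi^2}\left(\log\frac H{200}-7\right)\ge\frac4{\pi^2}\log H-5 .\qedhere
\]
\end{proof}

\begin{Corollary}
For hyper-exponential sizes and $b>0$, BPS is never optimal: $S^{BPS}>\sigma^*$.
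\end{Corollary}

\begin{proof}
By Lemma~\ref{lem:work}, $\sigma(\theta)\le\int_0^\theta k\alpha/M(\theta)$. The right side is a weighted average over $(0,\theta)$ of the strictly decreasing function $\alpha(x)/x$. It therefore decreases in $\theta$ and is less than $\alpha'(0)$. So $\sup_{\theta\ge\delta}\sigma(\theta)<\alpha'(0)$ for every $\delta>0$. Finally, $\sigma(0+)=1+b<\alpha'(0)$.
\end{proof}

\section{The Analysis of the Slowdown in the Multi-Level PS Model}\label{sec:ml}

\subsection{Main definitions}

Fix thresholds $0=\theta_0<\theta_1<\dots<\theta_L=\infty$. A job is in level $l$ while its attained service lies in $[\theta_{l-1},\theta_l)$. The jobs of the first nonempty level share the server equally. The case $L=1$ is BPS and the case $L=2$ is TLPS.

\subsection{A lower bound for all thresholds}

We first extend to batch arrivals Kleinrock's reduction of a level to a BPS queue \cite{Kle}.

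\begin{Lemma}\label{lem:level}
Let $a<c$ be consecutive thresholds, with $a<x_{\max}$. For $a<x<\min(c,x_{\max})$,
\[
T(x)=T^{FB}(a)+\frac{\alpha_a(x-a)}{1-\rho_a}.
\]
Here $\alpha_a$ belongs to the BPS queue in which $k$ and $b$ are replaced by
\[
\frac{k(a+y)}{1-\rho_a}\mathbf 1_{\{y<c-a\}}\qquad\text{and}\qquad b'=\overline B(a)\bigl(b+2\Lambda T^{FB}(a)\bigr).
\]
\end{Lemma}

\begin{proof}
Delete from the time axis the busy periods of the $a$-work. On the remaining axis these periods occur as a Poisson process. Each delivers to the level a batch made of its jobs of size greater than $a$, which we call survivors. These batches are i.i.d. The requirements of the survivors in the level are i.i.d.\ and independent of the deleted periods. Survivors arrive at rate $\Lambda\overline B(a)/(1-\rho_a)$ on the new axis. So the level is a BPS queue with the stated kernel.

When a tagged survivor arrives, the rest of its busy period has mean $T^{FB}(a)$, as in Lemma~\ref{lem:Pi}. On average this period contains $b\overline B(a)$ other survivors from the same original batch. By Wald's identity it contains on average $\Lambda\overline B(a)T^{FB}(a)$ survivors from later batches. Earlier batches contribute the same mean, since each pair of survivors from different batches has one earlier and one later member. This gives $b'$.

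Finally, by Wald's identity, restoring the deleted periods multiplies the mean time spent in the BPS queue by $1/(1-\rho_a)$.
\end{proof}

\begin{Theorem}\label{th:ml}
Let $\overline B(x)=(1+x)^{-3/2}$ and $b=\rho/(1-\rho)$, and put $\ell=\frac1L\log\frac1{1-\rho}$. Every policy with $L$ PS levels and fixed thresholds satisfies
\[
\frac S{\sigma^*}\ge\frac4{\pi^2}\,\ell-2\log(1+\ell)-5 .
\]
\end{Theorem}

\begin{proof}
Here $\Lambda=\rho/2$. By Corollary~\ref{cor:pareto}, $\sigma^*=R$ and $T^{FB}(x)=Rx$. The ratios $(1-\rho_{\theta_{l-1}})/(1-\rho_{\theta_l})$ have product $R$. So some consecutive thresholds $a<c$ satisfy
\[
Q:=\frac{1-\rho_a}{1-\rho_c}\ge e^\ell .
\]
In the BPS queue of this level, measure time and sizes in units of $1+a$. Put
\[
D=\frac{c-a}{1+a},\qquad \rho'=\frac{\rho(1+a)^{-1/2}}{1-\rho_a}=\frac{\rho-\rho_a}{1-\rho_a}<1 .
\]
The kernel of Lemma~\ref{lem:level} becomes $\frac{\rho'}2(1+y)^{-3/2}\mathbf 1_{\{y<D\}}$, and $b'=R\rho'(1-\rho_a)$. Since $1/Q=1-\rho'+\rho'(1+D)^{-1/2}$, we have
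\[
1-\rho'\le1/Q,\qquad 1+D\ge Q^2 .
\]
In particular $D>\ell$. Let $g$ be the function of Lemma~\ref{lem:g} for this kernel. At $x=a+(1+a)\ell$, Lemmas~\ref{lem:g} and~\ref{lem:level} give $T(x)\ge2R(1+a)\int_0^\ell g$. As $x\le(1+a)(1+\ell)$,
\begin{equation}\label{eq:Sg}
\frac S{\sigma^*}\ge\frac2{1+\ell}\int_0^\ell g .
\end{equation}

Let $r$ belong to the untruncated kernel, which is (\ref{eq:family}) with $\eta=1$ and load $\rho'$. Truncating the kernel at $D$ does not change $r$ on $[0,D)$, and $r$ is nonincreasing. Hence, for $y\le\ell$,
\[
g(y)\ge\int_0^{D-y}r(v)r(v+y)\,dv\ge\int_\ell^Dr^2 .
\]
The kernel has mass at most $1-(1+v)^{-1/2}$ on $[0,v]$. Summing a geometric series gives $\int_0^vr\le\sqrt{1+v}-1$, and monotonicity then gives $r(v)\le(1+v)^{-1/2}$. With $\gamma=Q^{-2}$ it follows that
\[
\int_0^\ell r^2\le\log(1+\ell),\qquad \int_D^\infty r(v)^2e^{-2\gamma v}\,dv\le\frac1{2\gamma(1+D)}\le\frac12 .
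\]
Lemma~\ref{lem:ex}(i) applies because $\gamma\ge(1-\rho')^2$. It gives
\[
\int_\ell^Dr^2\ge\frac{2\log Q-14}{\pi^2}-\log(1+\ell)-\frac12\ge\frac{2\ell}{\pi^2}-\log(1+\ell)-2 .
\]
We insert this in (\ref{eq:Sg}) and use $\ell^2/(1+\ell)\ge\ell-1$.
\end{proof}

\section{Conclusion}

With Poisson batch arrivals, the least worst slowdown of a blind policy is the number $\sigma^*$ of (\ref{eq:sigma}). For hyper-exponential sizes and $b>0$, BPS never attains it. Its loss stays bounded if $b$ is bounded or if the load is bounded away from one. In general the worst loss is $\frac4{\pi^2}\log\min\{1+b,\frac1{1-\rho}\}+O(1)$. In the Pareto example of Theorem~\ref{th:ml}, passing from BPS to TLPS can at best halve this leading term. We leave open an explicit optimal threshold law for general sizes, and the optimum when job sizes are known.

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:ex}]
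Let $q(x)=(1-\eta)e^{-x}+\eta(1+x)^{-1/2}$. Then
\[
k=-\rho q',\qquad 1-\rho_x=1/R+\rho q(x),\qquad \Psi(s)=1/R+\rho s\hat q(s).
\]

(i) The bound is trivial for $\gamma>\eta^2$, so let $\gamma\le\eta^2$. The function $x^{-1/2}$ has transform $\sqrt{\pi/s}$, and $\int_0^\infty(x^{-1/2}-(1+x)^{-1/2})\,dx=2$. Therefore, for $\operatorname{Re}s>0$ and $v=|s|$,
\[
|\Psi(s)|\le A+E,\qquad A=\eta\sqrt{\pi v},\quad E=1/R+2v .
\]
Since $\max(t-1,0)^2\ge t^2-2t$ for $t\ge0$,
\[
|\hat r(s)|^2\ge\frac1{(A+E)^2}-\frac2{A+E}\ge\frac1{A^2}-\frac{2E}{A^3}-\frac2A .
\]
On the half-line $s=\gamma+i\omega$, $\omega>0$, we have $d\omega\ge dv$. By Plancherel's theorem,
\[
\int_0^\infty r^2e^{-2\gamma x}\,dx=\frac1\pi\int_0^\infty|\hat r(\gamma+i\omega)|^2d\omega
\ge\frac1\pi\int_\gamma^{\eta^2}\left(\frac1{A^2}-\frac{2E}{A^3}-\frac2A\right)dv .
\]
The first term integrates to $\log(\eta^2/\gamma)/(\pi\eta^2)$. Since $1/(R\sqrt\gamma)\le\eta$, the second integrates to at most $12/(\pi^{3/2}\eta^2)$. The third integrates to at most $4/\sqrt\pi$. The claim follows from $\eta\le1$ and $12/\sqrt\pi+4\sqrt\pi<14$.

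(ii) Put $M_0=M/\rho$. A ratio of two sums of positive terms is at most the larger ratio of corresponding terms, so
\[
\sigma=\frac{1+\rho b(1-q)^2/(2\Lambda M_0)}{1/R+\rho q}\le\max\left\{R,\ \frac b{2\Lambda}\cdot\frac{(1-q)^2}{M_0q}\right\}.
\]
It remains to show that $(1-q)^2/(M_0q)\le\eta^{-2}$. For $x\ge1$ and $u=\sqrt{1+x}$,
\[
M_0\ge0.9\,(1-2/e)+\eta(u+1/u-2)\ge\eta u,\qquad q\ge\eta/u,
\]
which is enough. For $x\le1$, the inequality $1-q(y)\le y$ gives $(1-q)^2\le2M_0$. Also $q\ge0.9/e$ there, so the ratio is less than $7<\eta^{-2}$.

(iii) Let $Z$ have the Gamma distribution with shape $1/2$ and rate $1$, so that $\E[Ze^{-Zx}]=\frac12(1+x)^{-3/2}$. Put $Z_m=\min(m,\lceil mZ\rceil/m)$ and
\[
k_m(x)=\rho\bigl((1-\eta)e^{-x}+\eta\E[Z_me^{-Z_mx}]\bigr).
\]
This kernel is hyper-exponential and has integral $\rho$. The map $z\mapsto ze^{-zx}$ is $1$-Lipschitz on $z\ge0$, and $\E|Z_m-Z|\to0$. Hence $k_m\to k$ uniformly, and in particular $\Lambda_m\to\Lambda$. The bound $k_m^{*j}(x)\le\Lambda_m^jx^{j-1}/(j-1)!$ and dominated convergence give $r_m\to r$ pointwise. Each $r_m$ is decreasing by (\ref{eq:r}), so $r$ is nonincreasing.

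Fix $Y>0$. On $(0,Y]$ we have $k_m/k\to1$ uniformly, and therefore $\sigma_m/\sigma\to1$ uniformly. For $x\ge Y$ we have $\sigma_m(x)\le R\bigl(1+b/(2\Lambda_mM_m(Y))\bigr)$. Thus
\[
\limsup_m\sigma_m^*\le\max\left\{\sigma^*,\ R\left(1+\frac b{2\Lambda M(Y)}\right)\right\}.
\]
Let $Y\to\infty$. Since $M(Y)\to\infty$ and $R\le\sigma^*$, the proof is complete.
\end{proof}

\end{document}
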